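\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Cor}{Corollary}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb R}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A look-ahead circumcentered-reflection method]
{A look-ahead circumcentered-reflection method with asymptotically optimal rate
for firmly nonexpansive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The circumcentered-reflection method (CRM) finds a fixed point of a firmly nonexpansive
operator $T$ in an affine manifold. Arefidamghani, Behling, Iusem and Santos proved that,
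under an error bound with constant $\omega$, it converges linearly with asymptotic constant at
most $\sqrt{1-\omega^2}\approx1-\omega^2/2$. We extend CRM by taking the reflection
hyperplane from a look-ahead point. The new method converges globally. Under the same
error bound, and without knowledge of $\omega$, its asymptotic constant per evaluation of $T$ is at
most $\exp(-2\omega^2/(1+2\omega+2\omega^2))\approx1-2\omega^2$, and never exceeds
$\sqrt{1-\omega^2}$. For small $\omega$ this divides the number of evaluations by almost four.
We prove that the factor four is optimal among all deterministic methods with dimension-free
guarantees, and that the earlier constant is exact for CRM itself. Without an error bound, we show that
the best residual which can be guaranteed after $N$ evaluations is exactly
$\delta/(2\sqrt N)$, where $\delta$ is the initial distance to the solution set.
\end{abstract}

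\maketitle

\section{Introduction}\label{s1}

The Fixed Point Problem (FPP) asks for a common fixed point of finitely many operators
$T_1,\dots,T_m$ on $\re^n$. It contains the Convex Feasibility Problem (CFP), in which each $T_i$ is the
projection onto a closed convex set. We study it for the following class of operators.

\begin{Def}
$T:\re^n\to\re^n$ is {\rm firmly nonexpansive} if, for all $x,y\in\re^n$,
\[
\nm{T(x)-T(y)}^2+\nm{(x-T(x))-(y-T(y))}^2\le\nm{x-y}^2,
\]
or equivalently, if its reflection $R=2T-I$ is nonexpansive.
\end{Def}

Pierra's product space \cite{Pie} reduces FPP to finding a point of
\[
Z={\rm Fix}(T,P_U)=\{x\in U:T(x)=x\},
\]
where $T$ is firmly nonexpansive, $U$ is an affine manifold and $P_U$ is the orthogonal projection onto $U$.
We work in this setting and assume throughout that the closed convex set $Z$ is nonempty. We write
\[
d(x)={\rm dist}(x,Z),\qquad r(x)=\nm{x-T(x)},\qquad R_U=2P_U-I.
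\]
The Method of Alternating Projections (MAP) iterates $S=P_U\circ T$. The Circumcentered-Reflection
Method (CRM), which originates in \cite{BBS1,BBS2}, iterates
\[
C(x)={\rm circ}\big(x,R(x),R_U(R(x))\big).
\]
Here ``circ'' is the point in the affine hull of the three points, not necessarily distinct,
which is equidistant from them.

Arefidamghani, Behling, Iusem and Santos \cite{ABIS} proved that CRM converges to a point of $Z$ from
every $x^0\in U$. They also considered the following error bound.

\medskip
\noindent{\bf EB}: For some $\omega\in(0,1]$, $r(x)\ge\omega\,d(x)$ for all $x\in U$.
\medskip

\noindent Their Theorem 2 says that under {\bf EB} both CRM and MAP converge R-linearly with asymptotic
constant at most $\sqrt{1-\omega^2}$. They left open whether CRM has a better constant than MAP.

Better constants are known for projections. If $T$ is the projection onto a convex set, CRM achieves
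$\sqrt{(1-\omega^2)/(1+\omega^2)}\approx1-\omega^2$ \cite{ABBIS}. For two subspaces,
Bello-Cruz \cite{Bel} found the sharp constant of CRM, whose worst value is $(1-\omega^2)/(1+\omega^2)$,
and compared it with faster tuned methods. On $U$, CRM is an extrapolated method of the kind
studied in \cite{Pie,BCK}; linear rates for extrapolated fixed point methods are given in \cite{BKRZ}.
For a single nonexpansive operator, Halpern's iteration \cite{Hal} has the optimal residual rate
\cite{Kim,Lie,PaR}, and restarting it gives fast linear convergence under an error bound (see, e.g., \cite{LCYW}).
However, the error bound which $S$ inherits from {\bf EB} is only $\nm{x-S(x)}\ge\omega^2d(x)$,
so the usual restart argument yields about $1-\omega^2/e$ per evaluation. For a general pair $(T,U)$
we know of no earlier dimension-free constant below $\sqrt{1-\omega^2}$.

In this paper we improve that constant and determine, to leading order, how far it can be improved.
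The method has to be modified, because CRM and MAP both attain $\sqrt{1-\omega^2}$
(Proposition \ref{psharp}). We introduce a look-ahead version of CRM, called LCRM, with a depth
parameter; depth $0$ is CRM. Our main result, Theorem \ref{t2}, shows that under {\bf EB} alone, and without
knowing $\omega$, LCRM has asymptotic constant per evaluation of $T$ bounded by an explicit number
\[
\kappa(\omega)\le\min\left\{\sqrt{1-\omega^2},\ \exp\left(-\frac{2\omega^2}{1+2\omega+2\omega^2}\right)\right\}.
\]
It is strictly below $\sqrt{1-\omega^2}$ when $\omega^2<2/3$, and below the CFP constant
of \cite{ABBIS} when $\omega\le1/3$. For $2/3\le\omega^2<1$, a variant which uses $\omega$ also
improves strictly on $\sqrt{1-\omega^2}$. Conversely, Theorem \ref{t3} shows that no deterministic method can guarantee in
all dimensions a constant smaller than
\begin{equation}\label{ekstar}
\kappa_*(\omega)=\cos\frac{\pi\beta}{\pi+\beta}\ \ge\ 1-2\omega^2,\qquad\beta=2\arcsin\omega.
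\end{equation}
Both $\kappa(\omega)$ and $\kappa_*(\omega)$ equal $1-2\omega^2+O(\omega^3)$.

Two ingredients of LCRM are borrowed. The look-ahead is Halpern's iteration, and Lemma \ref{lhal} is the
known inequality behind its analysis \cite{Dia,Kim,Lie,PaR}. Projecting the current point onto a hyperplane built
at a trial point is an idea of \cite{IuS,SoS}. What we add is the estimate in Proposition \ref{pstep}(ii) for
the length of the resulting step, the averaging of two circumcenters, and a rule for the weights which
works for all values of $\omega$ at once.

Section \ref{s2} contains the estimates for one step. Section \ref{s3} defines LCRM and proves its global
convergence, Section \ref{s4} gives the linear rate, and Section \ref{s5} the lower bounds.

\section{Some properties of look-ahead circumcenters}\label{s2}

Let $V$ be the subspace parallel to $U$. For $u\in U$ put $G(u)=u-S(u)=P_V(u-T(u))$.
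Since $P_U$ is affine, $P_U(R(u))=u-2G(u)$.

\begin{proposition}\label{pbasic}
For all $u,u'\in U$ and $y\in Z$,
\begin{itemize}
\item[i)] $\ip{G(u)-G(u')}{u-u'}\ge\nm{G(u)-G(u')}^2$;
\item[ii)] $\ip{G(u)}{u-y}\ge r(u)^2\ge\nm{G(u)}^2$. In particular, $G(u)=0$ if and only if $u\in Z$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $f=(u-T(u))-(u'-T(u'))$. Firm nonexpansiveness is equivalent to $\ip{f}{u-u'}\ge\nm f^2$. Since
$u-u'\in V$, we get $\ip{P_V(f)}{u-u'}\ge\nm f^2\ge\nm{P_V(f)}^2$. This gives (i), and (ii) is the case $u'=y$.
\end{proof}

For $u\in U\setminus Z$, let $\Sigma_u$ be the orthogonal reflection across the hyperplane
\[
H_u=\{w\in\re^n:\ip{w-T(u)}{u-T(u)}=0\},
\]
and define, for $x\in U$,
\[
C_u(x)={\rm circ}\big(x,\Sigma_u(x),R_U(\Sigma_u(x))\big).
\]
Since $\Sigma_u(u)=R(u)$, we have $C_u(u)=C(u)$. The next result adapts the description
of the CRM step given in \cite{BBS2} for projections.

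\begin{proposition}\label{pcirc}
Take $u\in U\setminus Z$ and $x\in U$. Let $g=G(u)$ and $h=r(u)^2+\ip g{x-u}$. Then $C_u(x)$ is well defined, and
\begin{equation}\label{ecirc}
C_u(x)=x-\frac h{\nm g^2}\,g\in U.
\end{equation}
If $h\ge0$, then $\nm{C_u(x)-y}^2\le\nm{x-y}^2-\nm{C_u(x)-x}^2$ for all $y\in Z$.
\end{proposition}

\begin{proof}
Let $f=u-T(u)$ and $p=x-hg/\nm g^2\in U$. Since $\ip{x-T(u)}f=h$, we have
$\Sigma_u(x)=x-2hf/\nm f^2$. The midpoint of $\Sigma_u(x)$ and $R_U(\Sigma_u(x))$ is
$P_U(\Sigma_u(x))=x-2hg/\nm f^2$, so $p$ lies in the affine hull of the three points.
From $\ip gf=\nm g^2$ we get $p\in H_u$, so $p$ is equidistant from $x$ and $\Sigma_u(x)$. As $p\in U$, it is
also equidistant from $\Sigma_u(x)$ and $R_U(\Sigma_u(x))$. The difference of two equidistant points is orthogonal
to the affine hull, so $p$ is the only one in it.

For $y\in Z$, Proposition \ref{pbasic}(ii) gives $\ip g{x-y}\ge h$. Hence, if $h\ge0$,
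\[
\nm{p-y}^2=\nm{x-y}^2-\frac{2h\ip g{x-y}}{\nm g^2}+\frac{h^2}{\nm g^2}\le\nm{x-y}^2-\frac{h^2}{\nm g^2}.\qedhere
\]
\end{proof}

By \eqref{ecirc}, the step is long when $\ip{G(u)}{x-u}$ is large. Halpern's iteration produces such points $u$.
For $x\in U$, the {\it look-ahead points} $L_j(x)\in U$ are defined by
\[
L_0(x)=x,\qquad L_j(x)=\frac{x+j\,P_U(R(L_{j-1}(x)))}{1+j}\quad(j\ge1).
\]
Computing $L_j(x)$ takes $j$ evaluations of $T$. We call $j$ the {\it depth}.

\begin{Lem}\label{lhal}
Let $x,u\in U$ and $\tau>0$ satisfy $\ip{G(u)}{x-u}\ge(\tau-1)\nm{G(u)}^2$. Then
$u'=\big(x+\tau P_U(R(u))\big)/(1+\tau)$ satisfies $\ip{G(u')}{x-u'}\ge\tau\nm{G(u')}^2$.
\end{Lem}

\begin{proof}
Put $g=G(u)$, $g'=G(u')$, $e=x-u$ and $e'=x-u'$. Then $e'=\frac\tau{1+\tau}(e+2g)$, so
$u'-u=e-e'=e'/\tau-2g$. Proposition \ref{pbasic}(i) gives
\[
\ip{g'-g}{e'}\ge\tau\left(\nm{g'-g}^2+2\ip{g'-g}g\right)=\tau\left(\nm{g'}^2-\nm g^2\right).
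\]
Therefore
\[
\ip{g'}{e'}-\tau\nm{g'}^2\ge\ip g{e'}-\tau\nm g^2=\frac\tau{1+\tau}\left(\ip ge-(\tau-1)\nm g^2\right)\ge0.\qedhere
\]
\end{proof}

\begin{proposition}\label{pstep}
Take $x\in U$ and $j\ge0$, and suppose that $u=L_j(x)\notin Z$. Let
\[
r=r(u),\qquad t=\nm{C_u(x)-x},\qquad c=\nm{C(u)-u},\qquad\sigma=r^2/\nm{G(u)}^2\ge1.
\]
\begin{itemize}
\item[i)] $d(C_u(x))^2\le d(x)^2-t^2$ and $d(C(u))^2\le d(u)^2-c^2$.
\item[ii)] $c^2=\sigma r^2$ and $t^2\ge(\sigma+2j+j^2/\sigma)\,r^2\ge4jr^2$.
\item[iii)] For $\theta\in[0,1]$ and $y\in Z$, the point $x^+=\theta C_u(x)+(1-\theta)C(u)\in U$ satisfies
\begin{align}
\nm{x^+-y}^2&\le\nm{x-y}^2-\theta t^2-(1-\theta)c^2,\label{efej}\\
d(x^+)^2&\le\theta\left(d(x)^2-t^2\right)+(1-\theta)\left(d(u)^2-c^2\right).\label{edist}
\end{align}
\end{itemize}
\end{proposition}

\begin{proof}
Let $g=G(u)$. Lemma \ref{lhal} with $\tau=1,\dots,j$ gives $\ip g{x-u}\ge j\nm g^2$. By \eqref{ecirc},
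$t\ge(r^2+j\nm g^2)/\nm g$ and $c=r^2/\nm g$. Squaring, and using $\sigma+j^2/\sigma\ge2j$, we get (ii).

Proposition \ref{pcirc} applies with $h>0$ to both $x$ and $u$, so for all $y\in Z$,
\begin{equation}\label{etwo}
\nm{C_u(x)-y}^2\le\nm{x-y}^2-t^2,\qquad\nm{C(u)-y}^2\le\nm{u-y}^2-c^2.
\end{equation}
Minimizing over $y$ gives (i), and \eqref{edist} follows by convexity of $d(\cdot)^2$.
Since $P_U\circ R$ is nonexpansive and fixes $y$, induction on $j$ shows that $\nm{u-y}\le\nm{x-y}$.
Together with \eqref{etwo} and the convexity of $\nm{\cdot}^2$, this gives \eqref{efej}.
\end{proof}

Item (ii) is the source of the factor four. A CRM step uses one evaluation of $T$ and is only guaranteed to
reduce the squared distance by $r^2$. The step to $C_u(x)$ uses $j+1$ evaluations and reduces it by at least
$4jr^2$. Since $t\le d(x)$, we also have the following bound, which is trivial if $L_j(x)\in Z$.

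\begin{Cor}\label{cres}
$r(L_j(x))\le d(x)/(2\sqrt j)$ for all $x\in U$ and $j\ge1$.
\end{Cor}

The residual $r$ is measured at $u$, and it may be much smaller than $\omega d(x)$. Under {\bf EB} this
happens only when $u$ is close to $Z$, and then $C(u)$ is a good point. This is why we average the two
circumcenters. The balance between them is described by the continuous functions $\varphi_j:[0,1]\to[0,1]$,
\[
\varphi_j(q)=\begin{cases}
\dfrac1{(1+2jq)^2}&\text{if }j\ge1+2jq,\\[3mm]
\dfrac{1-q}{1+j(j+2)q}&\text{otherwise.}
\end{cases}
\]

\begin{Lem}\label{lphi}
For all $j\ge0$ and $q\in[0,1]$,
\begin{equation}\label{emax}
\varphi_j(q)=\max_{\sigma\ge1}\frac{1-q\sigma}{1+2jq+j^2q/\sigma}.
\end{equation}
The function $\varphi_j$ is convex and nonincreasing, and
\begin{equation}\label{ephi}
\frac{1-q}{(j+1)^2}\le\varphi_j(q)\le\min\left\{1-q,\frac1{(1+2jq)^2}\right\}.
\end{equation}
\end{Lem}

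\begin{proof}
Let $A=1+2jq$. The identity
\[
A+j^2q/\sigma-A^2(1-q\sigma)=\frac q\sigma\,(A\sigma-j)^2
\]
shows that the quotient in \eqref{emax} is at most $A^{-2}$, with equality if $\sigma=j/A$. This proves
\eqref{emax} when $j\ge A$. If $j<A$, let $v=(1-q)/(1+j(j+2)q)$ be the value of the quotient at $\sigma=1$. Then
$vj^2\le j^2/A^2<1$. The function $\sigma\mapsto v(A+j^2q/\sigma)-(1-q\sigma)$ vanishes at $1$ and has
derivative $q(1-vj^2/\sigma^2)\ge0$ on $[1,\infty)$, so the maximum is $v$.

Each quotient has the form $(1-q\sigma)/(1+bq)$ with $b\ge0$, which is convex and nonincreasing in $q$, and at most
$1-q$. Their maximum inherits these properties. The lower bound in \eqref{ephi} follows by taking $\sigma=1$.
\end{proof}

\begin{Cor}\label{cweight}
In the setting of Proposition \ref{pstep}, let $q\in[0,1]$ satisfy $r^2-qc^2\ge0$, and put
\[
\vartheta(q)=\frac{r^2-qc^2}{r^2-qc^2+qt^2}.
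\]
Then $0\le\vartheta(q)\le\varphi_j(q)$ and $(1-\vartheta(q))(r^2-qc^2)=\vartheta(q)\,qt^2$.
\end{Cor}

\begin{proof}
By Proposition \ref{pstep}(ii), the numerator is $(1-q\sigma)r^2$ and the denominator is at least
$(1+2jq+j^2q/\sigma)r^2>0$. Apply \eqref{emax}. The identity restates the definition.
\end{proof}

\section{Convergence of LCRM applied to FPP}\label{s3}

If $\omega$ were known, we could use the weight $\vartheta(\omega^2)$. Instead, the method stores two numbers
$a_k,b_k$ such that $a_k-qb_k$ bounds $q\,d(x^k)^2$ whenever {\bf EB} holds with $\omega^2=q$.
It chooses the weight so that this bound is small for all $q$ simultaneously.

\medskip
\noindent{\bf Algorithm LCRM.} Take $x^0\in U\setminus Z$. Set $a_0=r(x^0)^2$, $b_0=0$, and let $\Phi_0$ be the
constant function $a_0$ on $[0,1]$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose a depth $j_k\ge0$ and compute $u^k=L_{j_k}(x^k)$. If $T(u^k)=u^k$, stop.
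\item Let $r_k=r(u^k)$, $t_k=\nm{C_{u^k}(x^k)-x^k}$, $c_k=\nm{C(u^k)-u^k}$ and $\Phi_{k+1}=\varphi_{j_k}\Phi_k$.
\item Let $\theta_k$ be the smallest number in $[0,1]$ such that
\[
a_{k+1}=\theta_ka_k+(1-\theta_k)r_k^2,\qquad b_{k+1}=\theta_k(b_k+t_k^2)+(1-\theta_k)c_k^2
\]
satisfy
\begin{equation}\label{eline}
a_{k+1}-qb_{k+1}\le\Phi_{k+1}(q)\qquad\text{for all }q\in[0,1].
\end{equation}
\item Set $x^{k+1}=\theta_kC_{u^k}(x^k)+(1-\theta_k)C(u^k)$.
\end{enumerate}
\medskip

Step (3) involves only scalars, and both circumcenters are obtained from $T(u^k)$ by \eqref{ecirc}.
Thus $x^k$ costs
\[
N_k=\sum_{i<k}(j_i+1)
\]
evaluations of $T$ and as many projections onto $U$. A bounded number of vectors is stored.
If $j_k=0$, then $x^{k+1}=C(x^k)$.

\begin{proposition}\label{pwell}
Step {\rm(3)} is well defined for every $k$.
\end{proposition}

\begin{proof}
Assume that $a_k-qb_k\le\Phi_k(q)$ on $[0,1]$, which is true for $k=0$. Put
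\[
\ell_1(q)=a_k-q(b_k+t_k^2),\qquad\ell_2(q)=r_k^2-qc_k^2.
\]
We claim that $\min\{\ell_1,\ell_2\}\le\Phi_{k+1}$ on $[0,1]$. This is clear where $\ell_2(q)<0$. Elsewhere,
Corollary \ref{cweight} gives
\[
\vartheta(q)\ell_1(q)+(1-\vartheta(q))\ell_2(q)=\vartheta(q)(a_k-qb_k)\le\vartheta(q)\Phi_k(q)\le\Phi_{k+1}(q),
\]
which proves the claim.

A product of nonnegative, nonincreasing convex functions is convex, so $\Phi_{k+1}$ is convex by
Lemma \ref{lphi}. Hence the set
\[
K=\{s\in\re^2:\text{ for some }q\in[0,1],\ s_i\le\ell_i(q)-\Phi_{k+1}(q)\text{ for }i=1,2\}
\]
is convex. By the claim it misses the open positive quadrant. Separating the two sets, we find
$\theta\in[0,1]$ with $\theta s_1+(1-\theta)s_2\le0$ on $K$. Therefore
$\theta\ell_1+(1-\theta)\ell_2\le\Phi_{k+1}$, which is \eqref{eline}. The set of such $\theta$ is closed,
so it has a smallest element.
\end{proof}

With this notation, $\theta_k$ is the supremum of $(\ell_2-\Phi_{k+1})/(\ell_2-\ell_1)$ over the points of
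$[0,1]$ where $\ell_2>\Phi_{k+1}$, and $\theta_k=0$ if there are none. Indeed, the other points impose no positive
lower bound on $\theta$.

\begin{Thm}\label{t1}
Let $T$ be firmly nonexpansive, $U$ an affine manifold and $Z\ne\emptyset$. For any choice of depths,
LCRM either stops with $u^k\in Z$, or generates a sequence $\{x^k\}\subset U$ which is Fej\'er monotone with
respect to $Z$ and converges to some $\bar x\in Z$. In the second case, $\nm{x^k-\bar x}\le2d(x^k)$ for all $k$.
\end{Thm}

\begin{proof}
Suppose that the method does not stop. Fej\'er monotonicity, i.e., $\nm{x^{k+1}-y}\le\nm{x^k-y}$ for all $y\in Z$,
follows from \eqref{efej}. Let $y=P_Z(x^0)$. Since $b_{k+1}\le b_k+\theta_kt_k^2+(1-\theta_k)c_k^2$,
summing \eqref{efej} gives $b_k\le d(x^0)^2$. By \eqref{eline} and \eqref{ephi},
\[
0\le a_k\le q\,d(x^0)^2+a_0(1-q)^k\qquad\text{for all }q\in(0,1].
\]
Letting $k\to\infty$ and then $q\to0$, we get $a_k\to0$.

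All points $x^k,u^k$ lie in the compact set $B=\{u\in U:\nm{u-y}\le d(x^0)\}$. Fix $\varepsilon>0$. The function $r$ is
continuous and positive on $B\setminus Z$, so there is $\Lambda>0$ with
$d(u)^2\le\varepsilon+\Lambda r(u)^2$ on $B$. By \eqref{edist} and the recursion for $a_k$, induction gives
$d(x^k)^2\le\varepsilon+\Lambda a_k$. Hence $d(x^k)\to0$.

For $l\ge k$, Fej\'er monotonicity with respect to $P_Z(x^k)$ gives $\nm{x^l-x^k}\le2d(x^k)$. So $\{x^k\}$ is a
Cauchy sequence, its limit lies in $Z$, and the last estimate follows by letting $l\to\infty$.
\end{proof}

\section{Linear convergence of LCRM under an error bound condition}\label{s4}

We first treat the case in which $\omega$ is available. For $j=0$ the next result is the
one-step estimate for CRM in \cite{ABIS}.

\begin{proposition}\label{pq}
Assume {\bf EB}. In the setting of Proposition \ref{pstep}, the weight $\theta=\vartheta(\omega^2)$ is well defined, and
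\[
d(x^+)\le\sqrt{\varphi_j(\omega^2)}\;d(x)\le\frac{d(x)}{1+2j\omega^2}.
\]
\end{proposition}

\begin{proof}
By Proposition \ref{pstep}(i) and {\bf EB}, $c\le d(u)\le r/\omega$, so Corollary \ref{cweight} applies with
$q=\omega^2$. Then \eqref{edist} gives
\[
d(x^+)^2\le\theta d(x)^2-\theta t^2+(1-\theta)\left(r^2/\omega^2-c^2\right)=\theta d(x)^2\le\varphi_j(\omega^2)d(x)^2.
\]
The second inequality in the statement follows from \eqref{ephi}.
\end{proof}

A step of depth $j$ costs $j+1$ evaluations, so we define
\[
\rho_j(q)=\varphi_j(q)^{1/(2j+2)},\qquad\kappa(\omega)=\min_{j\ge0}\rho_j(\omega^2).
\]
For $q\in(0,1)$, \eqref{ephi} gives $\rho_j(q)\to1$ as $j\to\infty$, while $\rho_0(q)<1$. Also $\rho_j(1)=0$ for all $j$.
So for each $q\in(0,1]$ there is a least minimizer of $j\mapsto\rho_j(q)$, which we call $J(q)$.

\begin{Lem}\label{lkappa}
The function $\kappa$ is nonincreasing, and $\kappa(\omega)\le\sqrt{1-\omega^2}$, with strict inequality if
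$\omega^2<2/3$. Moreover,
\begin{equation}\label{ekappa}
\kappa(\omega)\le\exp\left(-\frac{2\omega^2}{1+2\omega+2\omega^2}\right),
\end{equation}
and $\kappa(\omega)<\sqrt{(1-\omega^2)/(1+\omega^2)}$ if $\omega\le1/3$.
\end{Lem}

\begin{proof}
Monotonicity follows from Lemma \ref{lphi}. Let $q=\omega^2$. We have $\varphi_0(q)=1-q$, and
$\varphi_1(q)=(1-q)/(1+3q)<(1-q)^2$ if $0<q<2/3$. Next take $j=\lceil1/\omega\rceil$, so that
$jq\le\omega+\omega^2$ and $1/j\le\omega$. By \eqref{ephi} and the inequality $\log(1+s)\ge2s/(2+s)$ for $s\ge0$,
\[
-\log\rho_j(q)\ge\frac{\log(1+2jq)}{j+1}\ge\frac{2q}{1+q+jq+1/j}\ge\frac{2\omega^2}{1+2\omega+2\omega^2}.
\]
If $\omega\le1/3$, the last term is at least $\frac{18}{17}q$, whereas
$\frac12\log\frac{1+q}{1-q}\le\frac q{1-q^2}\le\frac{81}{80}q$.
\end{proof}

When $\omega$ is unknown, we estimate it from the numbers already stored. Note that $a_k,b_k>0$ for $k\ge1$.
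The {\it adaptive depths} are
\begin{equation}\label{eadapt}
j_k=J(q_k),\qquad\text{where }q_0=1\text{ and }q_{k+1}=\min\{q_k,\,a_{k+1}/b_{k+1}\}.
\end{equation}
With this choice LCRM has no parameters. We can now state the main result.

\begin{Thm}\label{t2}
Let $T:\re^n\to\re^n$ be firmly nonexpansive and $U$ an affine manifold. Assume that $Z\ne\emptyset$ and that
{\bf EB} holds. Suppose that LCRM does not stop at a solution, and let $\bar x\in Z$ be the limit of $\{x^k\}$.
\begin{itemize}
\item[i)] For any choice of depths and all $k$,
\[
\frac12\nm{x^k-\bar x}\le d(x^k)\le\frac{r(x^0)}\omega\prod_{i<k}\sqrt{\varphi_{j_i}(\omega^2)}
\le\frac{r(x^0)}\omega\prod_{i<k}\frac1{1+2j_i\omega^2}.
\]
\item[ii)] The adaptive depths \eqref{eadapt} are bounded, and with them
\[
\limsup_{k\to\infty}\nm{x^k-\bar x}^{1/N_k}\le\kappa(\omega)
\le\min\left\{\sqrt{1-\omega^2},\ \exp\left(-\frac{2\omega^2}{1+2\omega+2\omega^2}\right)\right\}.
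\]
\end{itemize}
\end{Thm}

\begin{proof}
i) We show by induction that
\begin{equation}\label{einv}
\omega^2d(x^k)^2\le a_k-\omega^2b_k.
\end{equation}
For $k=0$ this is {\bf EB} at $x^0$. If it holds for $k$, then \eqref{edist} and {\bf EB} at $u^k$ give
\[
\omega^2d(x^{k+1})^2\le\theta_k\left(a_k-\omega^2b_k-\omega^2t_k^2\right)+(1-\theta_k)\left(r_k^2-\omega^2c_k^2\right)
=a_{k+1}-\omega^2b_{k+1}.
\]
By \eqref{eline}, $\omega^2d(x^k)^2\le\Phi_k(\omega^2)$, which is the middle inequality. The other two come from
Theorem \ref{t1} and \eqref{ephi}.

ii) By \eqref{einv}, $a_k\ge\omega^2b_k$. Hence $\{q_k\}$ is nonincreasing with limit $\bar q\ge\omega^2$.
If $q_k=1$ for all $k$, then all depths are $0$. Otherwise there is $q'<1$ with $q_k\le q'$ for large $k$. For
those $k$, \eqref{ephi} and the definition of $J$ give
\[
\left(\frac{1-q'}{(j_k+1)^2}\right)^{1/(2j_k+2)}\le\rho_{j_k}(q_k)\le\rho_0(q_k)\le\sqrt{1-\omega^2}.
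\]
The expression on the left tends to $1$ as the depth tends to infinity, so $\{j_k\}$ is bounded.

Let $\mathcal J$ be the finite set of depths which occur infinitely often. Then $j_k\in\mathcal J$ for large $k$.
If $j\in\mathcal J$ and $l\ge0$, then $\rho_j(q_k)\le\rho_l(q_k)$ for infinitely many $k$, and so
$\rho_j(\bar q)\le\rho_l(\bar q)$ by continuity. Therefore
\begin{equation}\label{elim}
\rho_j(\bar q)=\kappa(\sqrt{\bar q})\le\kappa(\omega)\qquad\text{for all }j\in\mathcal J.
\end{equation}
Fix $q\in(0,\bar q)$. Since $b_k\le a_k/\bar q$, \eqref{eline} gives
\[
(1-q/\bar q)\,a_k\le a_k-qb_k\le a_0\prod_{i<k}\rho_{j_i}(q)^{2(j_i+1)}.
\]
Thus $\limsup_ka_k^{1/(2N_k)}\le\max_{j\in\mathcal J}\rho_j(q)$. Letting $q\uparrow\bar q$ and using \eqref{elim},
we get $\limsup_ka_k^{1/(2N_k)}\le\kappa(\omega)$. Finally $\nm{x^k-\bar x}\le2d(x^k)\le2\sqrt{a_k}/\omega$
by \eqref{einv}, and Lemma \ref{lkappa} completes the proof.
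\end{proof}

The proof uses {\bf EB} only at $x^0$ and at the points $u^k$, so it suffices to assume it on the
bounded set $B$ in the proof of Theorem \ref{t1}. Applied in the product space, Theorem \ref{t2} covers
FPP with $m$ operators under the error bound
\[
\frac1m\sum_{i=1}^m\nm{x-T_i(x)}^2\ge\omega^2\,{\rm dist}\big(x,{\rm Fix}(T_1,\dots,T_m)\big)^2.
\]

Lemma \ref{lkappa} gives no strict gain when $\omega^2\ge2/3$. In that range a fractional depth does give one,
provided that $\omega$ is known. The following iteration uses one evaluation of $T$ per step.

\begin{proposition}\label{plarge}
Assume {\bf EB} with $2/3\le\omega^2<1$. Let $\theta\in(0,1-\omega^2)$ solve $1-\theta=\omega^2(1+\theta^2)$, and put
$\lambda=1-\theta+\theta^2$. Take $x^0\in U$, $u^0=L_1(x^0)$, and
\[
x^{k+1}=\theta x^k+(1-\theta)u^k-\lambda G(u^k),\qquad u^{k+1}=\frac{x^{k+1}+\theta P_U(R(u^k))}{1+\theta}.
\]
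Then $d(x^{k+1})\le\sqrt\theta\,d(x^k)$, and $\{x^k\}$ converges R-linearly to a point of $Z$ with asymptotic
constant at most $\sqrt\theta<\sqrt{1-\omega^2}$.
\end{proposition}

\begin{proof}
Write $g^k=G(u^k)$, $e^k=x^k-u^k$ and $r_k=r(u^k)$. We claim that $\ip{g^k}{e^k}\ge\theta\nm{g^k}^2$. For $k=0$ this
follows from Lemma \ref{lhal} with $\tau=1$. If it holds for $k$, then
$\ip{g^k}{x^{k+1}-u^k}\ge(\theta^2-\lambda)\nm{g^k}^2=(\theta-1)\nm{g^k}^2$, and Lemma \ref{lhal} with
$\tau=\theta$ gives it for $k+1$.

Let $z=u^k+\theta e^k$. By the claim and Proposition \ref{pbasic}(ii),
$\ip{g^k}{z-y}\ge r_k^2+\theta^2\nm{g^k}^2$ for $y\in Z$. Since $\theta<1/3$, we have $\lambda\ge2\theta^2$.
Using also $\nm{g^k}\le r_k$, we get
\[
d(x^{k+1})^2\le d(z)^2-2\lambda r_k^2+\lambda(\lambda-2\theta^2)\nm{g^k}^2\le d(z)^2-(1+\theta^2+\theta^4)r_k^2.
\]
By convexity and {\bf EB}, $d(z)^2\le\theta d(x^k)^2+(1+\theta^2)r_k^2$. Hence
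$d(x^{k+1})^2+\theta^4r_k^2\le\theta d(x^k)^2$. This proves the first assertion and shows that
$\nm{g^k}=O(\theta^{k/2})$. From $e^{k+1}=\frac\theta{1+\theta}(\theta e^k+(2-\lambda)g^k)$ we get
$\nm{e^k}=O(\theta^{k/2})$. Thus $x^{k+1}-x^k=-(1-\theta)e^k-\lambda g^k$ is $O(\theta^{k/2})$, and the result follows.
\end{proof}

\section{Optimality of the rates}\label{s5}

We begin with CRM itself. A plane rotation shows that, under {\bf EB} alone, the question raised
in \cite{ABIS} has a negative answer.

\begin{proposition}\label{psharp}
For each $\omega\in(0,1)$ there is a pair $(T,U)$ satisfying {\bf EB} for which CRM and MAP have asymptotic
constant exactly $\sqrt{1-\omega^2}$ from every $x^0\in U\setminus Z$.
\end{proposition}

\begin{proof}
Identify $\re^3$ with $\mathbb C\times\re$. Let $U=\mathbb C\times\{0\}$, $\alpha=\arcsin\omega$ and
$T(z,s)=(e^{i\alpha}z\cos\alpha,s)$. Then $R(z,s)=(e^{2i\alpha}z,s)$ is an isometry, $Z=\{0\}$, and
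$r(x)=\omega\nm x$ on $U$. Since $T(U)\subset U$, \eqref{ecirc} gives $C=S=T$ on $U$, and there
$\nm{T(x)}=\sqrt{1-\omega^2}\nm x$.
\end{proof}

Next we consider arbitrary methods. A {\it deterministic $N$-evaluation method} is given $U$ and $x^0\in U$, and
possibly $\omega$ and $d(x^0)$. It evaluates $T$ at points $w^1,\dots,w^N\in\re^n$ and returns a point
$w^{N+1}$. Each $w^i$ is an arbitrary function of the data and of the values already obtained.

The next lemma uses Nemirovski's resisting oracle argument \cite{Nem}, as applied to fixed point problems in
\cite{PaR}. In our setting the component of $T$ normal to $U$ can be used to enlarge the residual without revealing
any new direction in $U$.

\begin{Lem}\label{lembed}
Let $N\ge1$, let $E$ be a Euclidean space with orthonormal basis $e_1,\dots,e_{N+1}$, and put
$E_i={\rm span}\{e_1,\dots,e_i\}$, $E_0=\{0\}$. Let $\eta\in E$, and let $M:E\to E$ be linear, with $\nm M\le1$, $I-M$
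injective, and
\begin{equation}\label{echain}
\eta+M(\xi-\eta)\in E_{i+1}\qquad\text{for all }\xi\in E_i,\ 0\le i<N.
\end{equation}
Write $\re^{3N+3}=U\times E$ with $U=\re^{2N+2}$, identify $U$ with $U\times\{0\}$, and let $x^0=0$.
For each deterministic $N$-evaluation method there are a linear isometry $Q:E\to U$ and an affine firmly
nonexpansive $T$ such that $Z=\{Q\eta\}$, $Q^\top P_U(w^{N+1})\in E_N$, and, for all $x\in U$,
\begin{equation}\label{eres}
r(x)^2=\frac12\ip\zeta{\zeta-M\zeta}+\nm{x-QQ^\top x}^2,\qquad\text{where }\zeta=Q^\top x-\eta.
\end{equation}
\end{Lem}

\begin{proof}
Let $D=(I-M^\top M)^{1/2}$. Given any linear isometry $Q$, define for $(x,x')\in U\times E$, with $\zeta=Q^\top x-\eta$,
\[
R(x,x')=\big(Q(\eta+M\zeta)-(x-QQ^\top x),\ D\zeta\big).
\]
This map is affine, and
\[
\nm{R(x,x')-(Q\eta,0)}^2=\nm{M\zeta}^2+\nm{x-QQ^\top x}^2+\nm{D\zeta}^2=\nm{x-Q\eta}^2.
\]
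So $R$ fixes $(Q\eta,0)$ and is nonexpansive, and $T=(I+R)/2$ is firmly nonexpansive. For $x\in U$,
\[
4r(x)^2=\nm{\zeta-M\zeta}^2+\nm\zeta^2-\nm{M\zeta}^2+4\nm{x-QQ^\top x}^2.
\]
This is \eqref{eres}. Since $I-M$ is injective, it also gives $Z=\{Q\eta\}$.

We choose $v_i=Qe_i$ while the method runs. When it produces $w^i$, $1\le i\le N+1$, take a unit vector $v_i\in U$
orthogonal to $v_1,\dots,v_{i-1}$ and to $P_U(w^1),\dots,P_U(w^i)$. This is possible because $2i-1<2N+2$.
The later vectors $v_l$ will also be orthogonal to $P_U(w^i)$. Hence $Q^\top P_U(w^i)$ lies in $E_{i-1}$ and is
determined by $v_1,\dots,v_{i-1}$. For $i\le N$, \eqref{echain} then shows that $T(w^i)$ is determined by
$v_1,\dots,v_i$, so it can be returned to the method before the other vectors are chosen. The case $i=N+1$ gives
$Q^\top P_U(w^{N+1})\in E_N$.
\end{proof}

We apply the lemma with an operator $M$ built from the circular segment
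\[
\Omega=\{z\in\mathbb C:|z|\le1,\ {\rm Re}\,z\le\cos\beta\},\qquad\cos\beta=1-2\omega^2.
\]
Conformal maps of such regions are a standard tool. See \cite{BGT} for a circular segment in the analysis of
GMRES, and \cite{ASMLG,ShA} for lower bounds for monotone operators obtained from spectral regions.

\begin{Thm}\label{t3}
Let $\omega\in(0,1)$, $N\ge1$, and let $\kappa_*(\omega)$ be as in \eqref{ekstar}. For each deterministic
$N$-evaluation method there is an instance in $\re^{3N+3}$, with $T$ affine and firmly nonexpansive, which satisfies
{\bf EB}, $d(x^0)=1$ and $d(w^{N+1})\ge\kappa_*(\omega)^N$.
\end{Thm}

\begin{proof}
The M\"obius map $z\mapsto(e^{i\beta}-z)/(z-e^{-i\beta})$ sends the chord of $\Omega$ to the positive real axis, and
sends $-1$, $1$, $\infty$ to $-e^{i\beta}$, $e^{i\beta}$, $-1$. So it maps the complement of $\Omega$ in the Riemann
sphere onto the sector $\{0<\arg w<\pi+\beta\}$. Raising to the power $\pi/(\pi+\beta)$, we reach the upper
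half-plane. The images of $1$ and $\infty$ are now $e^{i\gamma}$ and $-e^{-i\gamma}$, where
$\gamma=\pi\beta/(\pi+\beta)$. Finally, $w\mapsto(w+e^{-i\gamma})/(w+e^{i\gamma})$ maps the half-plane onto the
unit disc, and these two points to $w_0=e^{-i\gamma}\cos\gamma$ and $0$.

Let $\psi$ be the inverse of the composite map. It has a simple pole at $0$, it satisfies $\psi(w_0)=1$, and it extends
continuously to the unit circle, which it maps onto $\partial\Omega$. Let $\nu$ be the Poisson probability measure of $w_0$
on the circle. If $p$ is a polynomial of degree at most $N$ with $p(1)=1$, then $w^Np(\psi(w))$ is holomorphic in the disc
and continuous on its closure. The Poisson formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{epoly}
\int|p(\psi)|^2\,d\nu\ge|w_0|^{2N}=\kappa_*(\omega)^{2N}.
\end{equation}

Regard the complex space $L^2(\nu)$ as a real Hilbert space. Let $E$ be the subspace of the functions $p(\psi)$, where $p$ is a real
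polynomial of degree at most $N$. It has dimension $N+1$, since $\psi$ is continuous and takes infinitely many values on the circle.
For $0\le i\le N$, let $E_i$ consist of those $p(\psi)$ with $\deg p\le i$ and $p(1)=0$. These subspaces are nested and
$\dim E_i=i$, so they come from an orthonormal basis as in Lemma \ref{lembed}. Let $\eta$ be the constant function $1$, and
$M\zeta=P_E(\psi\zeta)$. Since $\psi$ takes values in $\Omega$ on the circle,
\[
\nm M\le1,\qquad\ip\zeta{\zeta-M\zeta}\ge(1-\cos\beta)\nm\zeta^2=2\omega^2\nm\zeta^2.
\]
For $\xi\in E_i$ with $i<N$, we have $\eta+M(\xi-\eta)=1+\psi(\xi-1)\in E_{i+1}$.

So Lemma \ref{lembed} applies, and $d(x^0)=\nm\eta=1$. For $x\in U$ we have $d(x)^2=\nm\zeta^2+\nm{x-QQ^\top x}^2$,
so \eqref{eres} implies {\bf EB}. The vector $\xi=Q^\top P_U(w^{N+1})$ lies in $E_N$, and therefore
$\eta-\xi=p(\psi)$ with $\deg p\le N$ and $p(1)=1$. By \eqref{epoly},
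$d(w^{N+1})\ge\nm{\eta-\xi}\ge\kappa_*(\omega)^N$.
\end{proof}

\begin{Cor}\label{copt}
For $\omega\in(0,1)$, let $\Delta_N(\omega)$ be the infimum, over deterministic $N$-evaluation methods, of the supremum of
$d(w^{N+1})/d(x^0)$ over instances of any dimension which satisfy {\bf EB} and $x^0\in U\setminus Z$. Then
\[
1-2\omega^2\le\kappa_*(\omega)\le\liminf_{N\to\infty}\Delta_N(\omega)^{1/N}
\le\limsup_{N\to\infty}\Delta_N(\omega)^{1/N}\le\kappa(\omega)\le1-2\omega^2+O(\omega^3).
\]
\end{Cor}

\begin{proof}
The lower bounds follow from $0<\pi\beta/(\pi+\beta)<\beta<\pi$ and Theorem \ref{t3}. For the upper bounds, perform
$\lfloor N/(j+1)\rfloor$ steps as in Proposition \ref{pq} with $j=J(\omega^2)$, stopping if a look-ahead point is found to lie in $Z$,
and use \eqref{ekappa}.
\end{proof}

Thus the gain $\log\kappa(\omega)/\log\sqrt{1-\omega^2}$ over CRM tends to $4$ as $\omega\to0$, and no deterministic
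method has a larger limit. For $\omega=0.1$ the gain is about $3.30$, and Theorem \ref{t3} allows about $3.55$.
For $\omega=0.01$ these numbers are $3.92$ and $3.95$.

For affine operators, classical results on Faber polynomials show that $\kappa_*(\omega)$ is the exact optimal constant.
Let $F_N$ be the Faber polynomials of $\Omega$, which have real coefficients because $\Omega$ is symmetric. We use two
facts. First, since $\Omega$ is convex, $\nm{F_N(A)}\le2$ for every matrix $A$ with numerical range in $\Omega$ \cite{Bec}.
Second, $|F_N(\psi(w))|\,|w|^N\to1$ for $0<|w|<1$ \cite{Sue}. In particular $|F_N(1)|\,\kappa_*(\omega)^N\to1$.

\begin{proposition}\label{paffine}
For $\omega\in(0,1)$ there are deterministic $N$-evaluation methods which satisfy
$d(w^{N+1})\le(2+o(1))\,\kappa_*(\omega)^Nd(x^0)$ as $N\to\infty$, uniformly over the instances with {\bf EB} and $T$ affine.
\end{proposition}

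\begin{proof}
Let $y=P_Z(x^0)$ and write $P_U(R(y+v))=y+Mv$ for $v\in V$. Then $\nm M\le1$, and $Z=y+\ker(I-M)$ by
Proposition \ref{pbasic}(ii). Let $W$ be the orthogonal complement of $\ker(I-M)$ in $V$. It contains $x^0-y$, and it is invariant
under $M$, because $M$ and $M^\top$ have the same fixed vectors. For $v\in W$,
\[
\ip v{v-Mv}=2\ip v{G(y+v)}\ge2r(y+v)^2\ge2\omega^2\nm v^2.
\]
So the complexification of $M|_W$ has numerical range in $\Omega$. For large $N$, return the point
$y+F_N(M)(x^0-y)/F_N(1)$. It is an affine combination of the points $(P_U\circ R)^i(x^0)$, $0\le i\le N$, with
coefficients depending only on $\omega$ and $N$. The two facts above give the bound.
\end{proof}

Finally, without an error bound the look-ahead point is exactly optimal for every $N$. The instance below is a weighted
version of the cyclic shift used in \cite{PaR} for $U=\re^n$, where the optimal residual is $\delta/(N+1)$.

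\begin{Thm}\label{t4}
Let $N\ge1$ and $\delta>0$. If $x^0\in U$ and $d(x^0)\le\delta$, then $r(L_N(x^0))\le\delta/(2\sqrt N)$. Conversely, for each
deterministic $N$-evaluation method which returns a point of $U$, there is an instance in $\re^{3N+3}$ with
$d(x^0)=\delta$ and $r(w^{N+1})\ge\delta/(2\sqrt N)$.
\end{Thm}

\begin{proof}
The first assertion is Corollary \ref{cres}. For the second, let $E=\re^{N+1}$, $Me_i=e_{i+1}$ for $i\le N$, and
$Me_{N+1}=-e_1/N$. Let $\eta=s(1,\dots,1)$ with $s=\delta/\sqrt{N+1}$. Then $\nm M\le1$, and $I-M$ is injective because
$M^{N+1}=-I/N$. Since $\eta-M\eta=s(1+1/N)e_1$, \eqref{echain} holds.

Apply Lemma \ref{lembed}. The last coordinate of $\zeta=Q^\top w^{N+1}-\eta$ is $-s$. Hence the coordinates of $\zeta-M\zeta$
add up to $-s(1+1/N)$, and $\nm\zeta^2-\nm{M\zeta}^2=s^2(1-1/N^2)$. By \eqref{eres} and the Cauchy--Schwarz inequality,
\[
4r(w^{N+1})^2\ge\nm{\zeta-M\zeta}^2+\nm\zeta^2-\nm{M\zeta}^2
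\ge s^2\left(\frac{N+1}{N^2}+1-\frac1{N^2}\right)=\frac{\delta^2}N.\qedhere
\]
\end{proof}

These lower bounds concern deterministic methods, general pairs $(T,U)$, and estimates which do not depend on
the dimension. They do not exclude faster methods in a fixed dimension or for special operators, such as projections.
For nonlinear $T$ and fixed $\omega$, we have located the optimal constant only within the interval
$[\kappa_*(\omega),\kappa(\omega)]$, whose length is $O(\omega^3)$. Its exact value remains open.

\end{document}
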